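# Whitening Jitter: Error Control for Stability Selection with Confounders under a Known Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual false-positive bound for Stability Selection assumes exchangeable irrelevant variables. It fails for confounders, meaning irrelevant variables that are correlated with relevant ones. We show that design jittering removes this assumption when the design is Gaussian and its covariance and measurement-error variance are known. After decorrelation and the addition of suitably correlated noise, the selection count of every irrelevant variable is dominated, in increasing convex order, by that of an explicit Gaussian threshold rule. This holds in finite samples, for any response, and for any base selector that picks a pure-noise column with probability at most $\alpha$. It gives p-values, and control of the familywise error rate and the false discovery rate.

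At one noise level and without subsampling, the worst-case probability that an irrelevant variable passes a fixed frequency threshold is $\alpha^{\kappa+o(1)}$. We determine $\kappa$ for every covariance matrix. Half-sampling with a threshold above $1/2$ gives the bound $\alpha^{2\kappa-o(1)}$, compared with the classical order $\alpha^2$. The exponent grows as fast as the noise dilutes the signal. Consequently, in sparse Gaussian linear models with bounded signal-to-noise ratio and a consistent pilot estimate, polynomially many heavily jittered fits recover the support at the threshold of the ideal Bonferroni test, with no irrepresentable condition.

**Keywords:** Stability Selection, Design Jittering, Confounders, Measurement Error, Noise Stability, Derandomisation

## 1 Introduction

### 1.1 Problem and approach

Nouraie, Zhu and Muller [1] ask whether a selector can reject confounders without being told which variables they are. Their procedure, 2D-SS, adds isotropic noise to the design and counts how often each variable is selected. On average the noise is a ridge penalty, which removes a confounder in some designs and not in others.

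Their closed-form error bound needs exchangeability, which confounders violate. It also needs subsampling and a threshold above $1/2$. In their simulations a deterministic elastic net excludes confounders as well as the noise does, so it is unclear what the randomness contributes. They leave open a variant that decorrelates the variables before jittering.

We construct such a variant for a known Gaussian design and show that the randomness has two roles. First, it turns every confounder into independent noise. No deterministic linear transformation of a correlated design does this. Second, it makes an accidentally high selection frequency very unlikely, whatever the base selector does.

The first step is costly, because it may remove almost all the signal from each fit. Our main result quantifies the second effect, and shows that it can repay this cost in full.

### 1.2 Contributions

Items (i)–(iii) assume a Gaussian design with known covariance and known measurement-error variance.

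*(i) Error control with confounders.* Theorem 1 compares the selection count of an irrelevant variable with an explicit distribution. It covers any response, noise grid, threshold and number of fits. The base selector need only pick a pure-noise column with probability at most $\alpha$. Appending dummy columns achieves this for any selector of bounded size.

*(ii) The exact exponent.* Theorem 2 finds the worst-case error exponent for each covariance matrix, variable and noise level, for the basic procedure without subsampling.

*(iii) No loss of signal strength.* Theorem 3 gives exact support recovery in sparse Gaussian linear models, using large noise and polynomially many fits. With a consistent pilot estimate and bounded signal-to-noise ratio, the required signal matches that of the ideal coordinatewise test. Without a pilot, the response variance replaces the residual variance.

*(iv) Isotropic noise.* If the irrelevant variables are Gaussian and exchangeable, the same comparison holds for 2D-SS itself, and the covariance need not be known (Proposition 2).

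### 1.3 Motivating example

Let $s+1$ variables have precision matrix $(I+\mathbf 1\mathbf 1^\top)/2$, and let all others be independent standard normal. The first $s$ have positive coefficients and the next is irrelevant. Its irrepresentable statistic is $s/2$, so the Lasso condition fails for $s\ge3$.

Our noise must have variance $\delta^2\ge s/2$ here. Take $\delta^2=s+1$. A single fit then sees squared coefficients reduced by the factor $s+2$, and a complementary-pairs bound would only square its error probability. Formula (3) below gives the confounder the exponent
$$\kappa=\tfrac23(s+3).$$
This is more than two thirds of the factor that was lost, and the fraction tends to one as $\delta$ grows.

### 1.4 Related work

*Error bounds.* The bound $\alpha^2/(2\tau-1)$ at threshold $\tau$ is due to Meinshausen and Bühlmann [2] and Shah and Samworth [3]. It is improved under shape restrictions in [3] and under a condition on repeated joint selections in [4]. Smaller subsamples also give stronger concentration [5]. To bound false positives, these results need the irrelevant variables to have small selection probabilities, which confounders need not have.

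*Whitening and knockoffs.* The whitening step is not new in substance. Without measurement error, our jittered design is the standardised difference between the design and a Gaussian knockoff copy [6]. Li and Fithian [7] describe fixed-design knockoffs as whitening by added noise, and show that this can destroy nearly all power. Nouraie and Muller [8] prove that linear decorrelation which preserves the coefficients and white errors must discard information.

Knockoff runs have been aggregated through Markov-type bounds and e-values [9, 10]. The conditional randomisation test [6] and conditional calibration [11] can avoid the loss from a randomised copy, but they resample separately for each variable. Distillation [12] reduces that cost for statistics of a special form. We calibrate an arbitrary selector, for all variables at once, from one set of fits. To our knowledge, the comparison theorem and its exact exponent are new.

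*Tools.* We use Borell's inequality [13, 14]. Splitting a Gaussian observation by added noise is familiar from data fission [15]. Error exponents for sets that are stable under noise go back to Ahlswede and Gács [16], and dummy variables are used for calibration in [17].

### 1.5 Organisation of the paper

Section 2 defines the procedure and states the results. Section 3 discusses their limits. Proofs are in the Appendix.

## 2 Methodology

**Setting.** The rows of the latent design $X_0\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. We observe $Y$ and $X=X_0+W_0$. The entries of $W_0$ are i.i.d. $\mathcal N(0,\delta_{\rm obs}^2)$ and independent of $(X_0,Y)$, and $\delta_{\rm obs}=0$ is allowed. Until Section 2.5, $\Sigma$ and $\delta_{\rm obs}$ are known.

The response may depend on $X_0$ in any way. Variable $k$ is *irrelevant* if $Y$ is independent of the column $X_{0,k}$ given the other columns $X_{0,-k}$. Covariances of data matrices refer to one row. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_a=\Phi^{-1}(1-a)$.

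**Procedure (whitening jitter).** Put
$$\Omega=\Sigma^{-1}(\Sigma+\delta_{\rm obs}^2I)\Sigma^{-1},\qquad D=\operatorname{diag}(\Omega_{jj}^{-1/2}),\qquad V=X\Sigma^{-1}D .$$
Then $\operatorname{Cov}(X_0,V)=D$, and $R=\operatorname{Cov}(V)=D\Omega D$ has unit diagonal. Let $\Lambda$ be the largest eigenvalue of $R$. For a level $\delta$ with $1+\delta^2\ge\Lambda$, set $\rho=(1+\delta^2)^{-1/2}$ and
$$Z=\rho\,(V+W),\qquad\text{with rows of $W$ i.i.d. }\mathcal N\big(0,(1+\delta^2)I-R\big).\tag{1}$$
Each entry of $W$ has variance $\delta^2$, as in 2D-SS, but the correlations of $W$ cancel those of $V$.

The selector may also receive auxiliary covariates
$$Q=(VR^{-1}-\rho Z)A+W',\tag{2}$$
where $A$ is any fixed matrix with $p$ rows and $W'$ has i.i.d. standard normal entries. They let it reduce the residual variance. The default is $A=0$.

**Level of a selector.** A possibly randomised selector has *level $\alpha$ at $k$* if it selects $k$ with probability at most $\alpha$ whenever column $k$ is standard Gaussian noise and all its other inputs are held at arbitrary fixed values. This is a property of the algorithm alone.

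For example, take any selector that returns at most $q$ variables. Append $d$ pure-noise columns to $Z$ and shuffle the columns before fitting. A noise column $k$ is exchangeable with the $d$ dummies, so the level is $q/(d+1)$.

**Algorithm 1.** Fix a finite grid of levels with weights $w_\delta$ summing to one, an integer $K\ge1$, and a subsample size $n_1\le n/K$. Repeat the following independently $B$ times.

1. Draw $\delta$ according to the weights, and draw a uniform subsample $I$ of size $n_1$.
2. Form $Z$ and $Q$ with fresh noise.
3. Run the base selector on $(Z_I,Q_I,Y_I)$.

Let $N_k$ be the number of fits that select $k$, and let $f_k=\mathbb E(N_k/B\mid X,Y)$ be its selection frequency. Half-sampling corresponds to $K=2$.

### 2.1 Turning confounders into noise

**Proposition 1.**

(a) The rows of $Z$ are $\mathcal N(0,I)$. If $k$ is irrelevant, $Z_k$ is independent of $(Z_{-k},Q,Y)$. In the linear model $Y=X_0\beta+\varepsilon$ with independent errors, $\operatorname{Cov}(Z,Y)=\rho D\beta$.

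(b) Conversely, let $\widetilde Z=XM+E$ have unit variances, where $M$ is a fixed $p\times p$ matrix and $E$ is independent of the data with i.i.d. centred Gaussian rows. Suppose that, for every $k$, the column $\widetilde Z_k$ is independent of $(\widetilde Z_{-k},Y)$ in every linear model with $\beta_k=0$. Then $XM=VP$ for a diagonal $P$, and $\operatorname{Cov}(E)=I-PRP$.

Thus (1) is the only such perturbation, apart from using different scales for different variables. Taking $E=0$ is possible only if $R=I$. A common scale $\rho$ must satisfy $\rho^2\le1/\Lambda$, and $\Lambda$ can be of order $p$.

### 2.2 A Gaussian comparison for selection counts

For $1+\delta^2>\Lambda$, define
$$\kappa_{k,\delta}=1+\frac1{L_{k,\delta}^2},\qquad L_{k,\delta}^2=\Big[R\big((1+\delta^2)I-R\big)^{-1}\Big]_{kk}+\rho^2\|A_{k\cdot}\|_2^2 .\tag{3}$$
For $1+\delta^2=\Lambda$, put $\kappa_{k,\delta}=1$. When $A=0$,
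$$2+\delta^2-\Lambda\ \le\ \kappa_{k,\delta}\ \le\ 1+\delta^2.\tag{4}$$
Indeed, $L_{k,\delta}^2$ is then the average of $x/(1+\delta^2-x)$ under a probability measure on $[0,\Lambda]$ with mean $R_{kk}=1$. Bounding the denominator gives the first inequality, and Jensen's inequality gives the second.

Put $r_{k,\delta}=\kappa_{k,\delta}^{-1/2}$ and
$$G_r(y)=\Phi\Big(\frac{ry-z_\alpha}{\sqrt{1-r^2}}\Big)\quad(r<1),\qquad G_1(y)=1\{y>z_\alpha\}.$$
This is the selection frequency of a rule that thresholds a noisy copy of one Gaussian score $y$. With $\xi_1,\dots,\xi_K$ independent standard normal, let
$$F_k^*=\frac1K\sum_{l=1}^K\sum_\delta w_\delta\,G_{r_{k,\delta}}(\xi_l),\qquad N_k^*\mid F_k^*\sim\operatorname{Bin}(B,F_k^*).$$

**Theorem 1 (Comparison theorem).** In the setting above, let $k$ be irrelevant and let the base selector have level $\alpha$ at $k$. Then, for every nondecreasing convex $\psi$,
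$$\mathbb E\,\psi(f_k)\le\mathbb E\,\psi(F_k^*),\qquad \mathbb E\,\psi(N_k)\le\mathbb E\,\psi(N_k^*).$$

The right-hand sides involve neither the response nor the selector, except through $\alpha$. With no noise gain ($r=1$) and $K=2$, the choice $\psi(f)=(f-\frac12)_+$ gives $\mathbb P(f_k\ge\tau)\le\alpha^2/(2\tau-1)$ for $\tau>1/2$. So the theorem contains the classical bound, now valid for confounders.

**Corollary 1 (Error control).** Suppose the selector has level $\alpha$ at every $k$, and let
$$\Psi_k(t)=\inf_{c<t}\frac{\mathbb E(N_k^*-c)_+}{t-c}.$$
Then $\Psi_k(N_k)$ is a valid p-value for the hypothesis that $k$ is irrelevant. The set $\{k:\Psi_k(N_k)\le a/p\}$ therefore contains at most $a$ irrelevant variables in expectation.

For a fixed nonnegative, nondecreasing convex $\psi$, the ratios $\psi(N_k)/\mathbb E\psi(N_k^*)$ are e-values. Hence the e-BH procedure [18] applied to them controls the false discovery rate.

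**Corollary 2 (Explicit bounds).** Under the conditions of Theorem 1, suppose the grid has one level, with $\kappa=\kappa_{k,\delta}>1$. Write $G=G_{r_{k,\delta}}$.

(a) If $x\ge G'(x)/G(x)$, then $\mathbb P\big(f_k\ge G(x)\big)\le e^{-x^2/2}$.

(b) For fixed $\tau\in(0,1]$, $K$ and $\kappa$, as $\alpha\to0$,
$$\mathbb P(f_k\ge\tau)\le\alpha^{\lceil K\tau\rceil\kappa-o(1)}.$$

(c) For every $t>0$,
$$\mathbb P\Big(\frac{N_k}B\ge\alpha+t\Big)\le\exp\Big\{-\frac{2t^2}{1/B+2/(\pi K(\kappa-1))}\Big\}.$$

Part (b) shows that the subsampling and noise axes multiply. By part (c), taking $B$ and $\kappa$ to be large multiples of $\log p$ gives familywise control at a fixed threshold above $\alpha$, for all $p$ variables at once.

### 2.3 The exponent is exact

One might hope that $\kappa=1+\delta^2$ always holds, as it does for independent variables. It does not. A selector can use the other columns to find an observation in which column $k$ is likely to be large. Formula (3) accounts for this exactly.

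**Theorem 2.** Fix $\Sigma$, $\delta_{\rm obs}$, $k$, $\tau\in(0,1)$ and one level with $1+\delta^2>\Lambda$. Take $A=0$ and $n_1=n$, and let $Y$ be independent of $X_0$. Then, as $\alpha\to0$,
$$\sup\ \mathbb P(f_k\ge\tau)=\alpha^{\kappa_{k,\delta}+o(1)},$$
where the supremum is over all sample sizes and all selectors of level $\alpha$ at $k$.

### 2.4 Support recovery without the cost of whitening

By (4), $\rho^2\kappa_{k,\delta}\to1$ when $A=0$ and $\delta^2/\Lambda\to\infty$. The next theorem turns this into a recovery guarantee.

Let $Y=X_0\beta+\varepsilon$ with independent errors $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Let $S$ be the support of $\beta$, with size $s\ge1$. Put $\gamma=D\beta$ and $\sigma_*^2=\operatorname{Var}(Y_i\mid X)$, which equals $\sigma^2$ when $\delta_{\rm obs}=0$.

The base selector is the square-root Lasso [19], which minimises $\|\widetilde Y-Zb\|_2+\lambda\|b\|_1$. We use one of two responses.

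- *No pilot.* Take $A=0$, $\widetilde Y=Y$ and $\bar\sigma^2=\operatorname{Var}(Y_i)$.
- *Pilot.* Let $h$ be a fixed estimate of $\gamma$, for instance from other data, with error $\Delta^2=(h-\gamma)^\top R^{-1}(h-\gamma)$. For a tuning constant $\varsigma>0$, take $A=h/\varsigma$, $\widetilde Y=Y-\varsigma Q$ and $\bar\sigma=\sigma_*$.

Positive and negative selections are counted separately, in $N_k^+$ and $N_k^-$. Each of these two selectors has level $\alpha=\Phi(-\lambda)$, as shown in the Appendix. Write $G_k=G_{r_{k,\delta}}$ and $x^2=2\log p+2\log\log p$, and select
$$\hat S=\big\{k:\ \max(N_k^+,N_k^-)/B\ \ge\ G_k(x)+G_k'(x)/4\big\}.$$

**Theorem 3.** Fix $C,\vartheta>0$ and let $p\to\infty$, with
$$s\log p=O(n),\qquad\log p=o(n),\qquad\operatorname{Var}(Y_i)=O(\bar\sigma^2).$$
Use no subsampling, one level with $\Lambda=o(\delta^2)$ and $\delta\le p^C$, and $\lambda^2=8(C+3)\log p$. In the pilot case, assume also that
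$$\Delta+\sigma_*\big(\rho+\sqrt{\log(p)/n}\big)=o(\varsigma),\qquad\varsigma=o(\sigma_*).$$
If
$$\min_{k\in S}\frac{\sqrt n\,|\beta_k|}{\bar\sigma\sqrt{\Omega_{kk}}}\ \ge\ (1+\vartheta)\big(\sqrt{2\log p}+\sqrt{2\log s}\big),\tag{5}$$
then $\mathbb P(\hat S=S)\to1$ whenever $B\ge p^{C'}$, where $C'$ depends only on $C$.

The eigenvalue $\Lambda$ affects the noise level and the number of fits, but it does not enter (5).

**Remark 1 (Optimality).** With a pilot, (5) is the familiar threshold for Bonferroni tests on Gaussian scores with means $\sqrt n\gamma_k/\sigma_*$.

For a converse, let $\delta_{\rm obs}=0$ and $n\to\infty$. The vector $\beta-\beta_k\Omega e_k/\Omega_{kk}$ has $k$th entry zero, and it changes the mean of $Y$ by $\gamma_kV_k$. Given $X$, the two models thus differ by a Gaussian shift of length $(1+o_P(1))\sqrt n|\gamma_k|/\sigma$. By the Neyman–Pearson argument, a test of level $1/p$ under all linear models with $\beta_k=0$ has vanishing power if $\sqrt n|\gamma_k|/\sigma\le(1-\vartheta)\sqrt{2\log p}$. Among such tests, (5) with a pilot is therefore sharp when $\log s=o(\log p)$.

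### 2.5 Unknown covariance

**Proposition 2 (Isotropic jitter).** Let $X_0$ be Gaussian as above, with $\Sigma$ possibly unknown. Suppose $Y$ is independent of $X_{0,S^c}$ given $X_{0,S}$, where $|S|=s\le p-2$. Suppose also that the law of $X_0$ is invariant under permutations of the columns in $S^c$. Put $\omega^2=\operatorname{Var}(X_{ij}-X_{ik})/2$ for distinct $j,k\in S^c$.

Run Algorithm 1 on $X+W$ in place of $Z$, where $W$ has i.i.d. $\mathcal N(0,\delta^2)$ entries. Use a permutation-equivariant selector that returns at most $q<p-s$ variables. Then, for $k\in S^c$, the conclusions of Theorem 1 and Corollary 2 hold with
$$\alpha=\frac q{p-s},\qquad\kappa_{k,\delta}=1+\frac{\delta^2}{\omega^2}.$$

For observed columns with unit variance and nonnegative correlation among the irrelevant ones, $\omega\le1$. The bound then holds with $\kappa=1+\delta^2$. This supplies the error bound that [1] lacks for Jitter-only and for thresholds $\tau\le1/2$.

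**Remark 2 (An estimated covariance).** Let $\delta_{\rm obs}=0$, and run (1) with a fixed working covariance. Theorem 1 is proved conditionally on $(X_{-k},Y)$. It therefore holds under the law $\hat{\mathbb P}$ in which $X_k$ is redrawn from its working conditional distribution given $X_{-k}$. By Hölder's inequality, every event $E$ satisfies
$$\mathbb P(E)\le\hat{\mathbb P}(E)^{1-1/t}\,\big\{\hat{\mathbb E}\,(d\mathbb P/d\hat{\mathbb P})^t\big\}^{1/t},\qquad t>1.$$
Only the error in this one conditional distribution enters the bound for variable $k$.

## 3 Discussion

### 3.1 Summary of the findings

For a known Gaussian design, a selector can reject confounders without knowing which variables they are, and the noise is essential for the method given here. Its covariance turns confounders into independent noise. Its randomness then raises their error probability to the power $\kappa$. At large noise levels this compensates for the signal that whitening removes from each fit.

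### 3.2 Limitations and future work

The guarantees for confounders require Gaussianity, together with knowledge of $\Sigma$ and $\delta_{\rm obs}$. Theorem 2 proves sharpness only without subsampling and auxiliary covariates.

Theorem 3 shows that a calibration valid for every selector need not lose power. It is not a practical recommendation, since its $B$ is large and a direct test based on $V_k$ reaches the same threshold. We prove no power result for nonlinear responses, which heavy noise can weaken faster than linear ones, and we report no simulations. The main open question is whether an exact comparison theorem holds for confounders when $\Sigma$ is unknown.

## Appendix

### Two preliminary results

**Borell's inequality** [13, 14]. Let $\zeta,\eta$ be independent standard Gaussian vectors of the same dimension, and let $0\le r<1$. Let $a$ and $c$ be measurable functions with values in $[0,1]$, with $\mathbb Ea(\zeta)\le\alpha$ and $\mathbb Ec(\zeta)=b$. Then
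$$\mathbb E\big[a(r\zeta+\sqrt{1-r^2}\,\eta)\,c(\zeta)\big]\le\Gamma_r(b):=\int_{z_b}^\infty G_r(y)\phi(y)\,dy .$$
The function $\Gamma_r$ is concave, because $\Gamma_r'(b)=G_r(z_b)$ decreases in $b$.

**Lemma 1.** Fix $k$ and a level $\delta$. Write $r=r_{k,\delta}$ and $H=(Z_{-k},Q)$.

(a) If $r<1$, then $Z_k=r\zeta+\sqrt{1-r^2}\,\eta$, where $\eta\sim\mathcal N(0,I_n)$ is independent of $(X,Y,\zeta,H)$. Each row of $(\zeta,\eta)$ is a fixed linear function of the same row of $(V,W,W')$.

(b) Let $k$ be irrelevant, and put $T=V-V_kR_{k\cdot}$ and $\mathcal F=(Y,T)$. Then $V_k\sim\mathcal N(0,I_n)$ is independent of $\mathcal F$. Moreover $Z_k$ is $\mathcal N(0,I_n)$ and independent of $(H,\mathcal F)$. If $r<1$, the same is true of $\zeta$.

*Proof.* (a) The noise injected into $(Z,Q)$ is $(\rho W,\ W'-\rho^2WA)$, and $\operatorname{Cov}(\rho W)=I-\rho^2R$. The entry of its precision matrix that corresponds to $\rho W_k$ is
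$$[(I-\rho^2R)^{-1}]_{kk}+\rho^2\|A_{k\cdot}\|_2^2=1+L_{k,\delta}^2=\frac1{1-r^2}.$$
Let $\sqrt{1-r^2}\,\eta$ be the residual from the population regression of $\rho W_k$ on the other noise coordinates. It is independent of those coordinates and of the data. Both $H$ and $\zeta=(Z_k-\sqrt{1-r^2}\,\eta)/r$ are functions of them.

(b) The column $V_k$ is uncorrelated with $(X_{0,-k},T)$, and hence independent of it. The law of $Y$ given $(X_0,W_0)$ depends only on $X_{0,-k}$. So $V_k$ is independent of $\mathcal F$.

Given $\mathcal F$, we have $V=T+V_kR_{k\cdot}$ with $T_k=0$. The rows of $(Z,Q)$ are then independent Gaussian vectors, and $Z_k$ has mean zero. Further,
$$\operatorname{Cov}(Z_k,Z_j\mid\mathcal F)=\rho^2\big(R_{kj}+(1+\delta^2)1\{j=k\}-R_{kj}\big)=1\{j=k\}.$$
Also $\operatorname{Cov}(Z_k,VR^{-1}\mid\mathcal F)=\rho e_k^\top$, so (2) gives $\operatorname{Cov}(Z_k,Q\mid\mathcal F)=0$. This proves the claim for $Z_k$. By (a), the entries of $\zeta$ also have conditional mean zero and variance one, and are uncorrelated with $H$. ∎

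### Proof of Proposition 1

Part (a) follows from (1), Lemma 1(b) and $\operatorname{Cov}(X_0,V)=D$.

For (b), $\operatorname{Cov}(\widetilde Z,Y)=M^\top\Sigma\beta$, and its $k$th entry must vanish whenever $\beta_k=0$. So $M^\top\Sigma$ is diagonal, which means $XM=VP$. Taking $\beta=0$ shows that $\operatorname{Cov}(\widetilde Z)=I$, so $\operatorname{Cov}(E)=I-PRP$. ∎

### Proof of Theorem 1

All expectations are conditional on $\mathcal F$. The data are then a function of the standard Gaussian vector $V_k$.

**Step 1: one subsample and one level.** Fix $I$ and $\delta$. Let $g_{I,\delta}$ be the probability, given the data, that the fit selects $k$. Let $a(z,H)$ be the probability that the selector picks $k$ when its inputs are $Z_k=z$ and $H$. By the level assumption, $a(\cdot,H)$ has Gaussian mean at most $\alpha$ for every $H$.

Let $E$ be an event determined by $V_k$, with probability $b$, and put $c(\zeta,H)=\mathbb P(E\mid\zeta,H)$. Suppose $r<1$. Since $\eta$ is independent of $(V_k,\zeta,H)$,
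$$\mathbb E[g_{I,\delta}1_E]=\mathbb E\big[a(r\zeta+\sqrt{1-r^2}\,\eta,H)\,c(\zeta,H)\big].$$
Given $H$, the vectors $\zeta$ and $\eta$ are independent standard Gaussians by Lemma 1. Borell's inequality, followed by Jensen's inequality, gives
$$\mathbb E[g_{I,\delta}1_E]\le\mathbb E\,\Gamma_r\big(\mathbb P(E\mid H)\big)\le\Gamma_r(b).\tag{6}$$
If $r=1$, then $\Gamma_1(b)=\min(\alpha,b)$. In that case (6) holds because $\mathbb Eg_{I,\delta}\le\alpha$, by Lemma 1(b).

**Step 2: the grid.** Put $g_I=\sum_\delta w_\delta g_{I,\delta}$ and $\bar G=\sum_\delta w_\delta G_{r_{k,\delta}}$. Sum (6) over the grid with $E=\{g_I>t\}$. For a standard normal $\xi$, we obtain
$$\mathbb E(g_I-t)_+\le\mathbb E\big[(\bar G(\xi)-t)1\{\xi>z_b\}\big]\le\mathbb E(\bar G(\xi)-t)_+ .$$
This holds for every $t$. Hence $\mathbb E\psi(g_I)\le\mathbb E\psi(\bar G(\xi))$ for all nondecreasing convex $\psi$.

**Step 3: subsampling.** For disjoint $I_1,\dots,I_K$, the variables $g_{I_l}$ depend on disjoint entries of $V_k$ and are independent. Replacing them one at a time by $\bar G(\xi_l)$ gives
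$$\mathbb E\,\psi\Big(K^{-1}\sum_lg_{I_l}\Big)\le\mathbb E\,\psi(F_k^*).$$
The frequency $f_k$ is the average of $K^{-1}\sum_lg_{I_l}$ over all such $K$-tuples. Jensen's inequality now proves the first claim.

**Step 4: finitely many fits.** Given the data, $N_k\sim\operatorname{Bin}(B,f_k)$. The map $f\mapsto\mathbb E\psi(\operatorname{Bin}(B,f))$ is nondecreasing and convex, because its first two derivatives are nonnegative combinations of first and second differences of $\psi$. Apply the first claim to this map. ∎

### Proofs of Corollaries 1 and 2

*Corollary 1.* Theorem 1 and Markov's inequality give $\mathbb P(N_k\ge t)\le\Psi_k(t)$. Since $\Psi_k$ is nonincreasing, $\mathbb P(\Psi_k(N_k)\le u)\le u$ for every $u$. The e-value claim is immediate.

*Corollary 2(a).* Theorem 1 also applies with $K=1$. Put $\ell=G'(x)/G(x)$ and $m=x/\ell\ge1$. Log-concavity of $G$ gives $G(y)^m\le G(x)^me^{x(y-x)}$. Hence $\mathbb Ef_k^m\le G(x)^me^{-x^2/2}$, and Markov's inequality finishes the proof.

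*(b)* Put $j=\lceil K\tau\rceil$, and fix $c\in((j-1)/K,\tau)$ and $\vartheta\in(0,1)$. As $\alpha\to0$, we have $G(y)\to0$ uniformly over $y\le y_0=(1-\vartheta)z_\alpha/r$. For small $\alpha$, the event $F_k^*>c$ therefore requires at least $j$ of the $\xi_l$ to exceed $y_0$. Thus
$$\mathbb P(f_k\ge\tau)\le\frac{\mathbb E(F_k^*-c)_+}{\tau-c}\le\frac{2^K\Phi(-y_0)^j}{\tau-c}=\alpha^{j(1-\vartheta)^2\kappa+o(1)}.$$
Let $\vartheta\to0$.

*(c)* The variable $F_k^*$ has mean $\alpha$. As a function of $(\xi_1,\dots,\xi_K)$, its squared Lipschitz constant is at most $1/(2\pi K(\kappa-1))$. For $u>0$, Theorem 1, Hoeffding's lemma and Gaussian concentration give
$$\log\mathbb Ee^{u(N_k/B-\alpha)}\le\frac{u^2}{8B}+\frac{u^2}{4\pi K(\kappa-1)}.$$
Optimise the Chernoff bound over $u$. ∎

### Proof of Theorem 2

The upper bound is Corollary 2(b), which is uniform in $n$ and in the selector.

For the lower bound, write $\kappa=\kappa_{k,\delta}$. The matrix $\Theta=R^{-1}-\rho^2I$ is positive definite, and $\rho^2\Theta^{-1}=R((1+\delta^2)I-R)^{-1}$. Put $m=\Theta^{-1}e_k/(\Theta^{-1})_{kk}$ and $\mu=\|m_{-k}\|_2$. Then $m_k=1$ and $m^\top\Theta m=\rho^2/L_{k,\delta}^2$, so
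$$m^\top R^{-1}m=\rho^2(\kappa+\mu^2).$$
Fix $\vartheta\in(0,1)$, define $x$ by $z_\alpha=(1-\vartheta)\rho x$, and take
$$n=\big\lceil\exp\{(1-\vartheta)\rho^2x^2\mu^2/2\}\big\rceil .$$
The selector finds the row $i$ for which $Z_{i,-k}$ is closest to $\rho x\,m_{-k}$, and selects $k$ if $Z_{ik}>z_\alpha$. The choice of row does not use column $k$, so the level is $\alpha$.

Let $E_i=\{\|V_{i\cdot}-xm^\top\|_2\le1\}$. As $x\to\infty$, the Gaussian density gives
$$n\,\mathbb P(E_1)=\exp\{-\rho^2x^2(\kappa+\vartheta\mu^2)/2+O(x)\}\to0 .$$

Given $E_i$, with probability tending to one, row $i$ of $Z$ lies within $\sqrt x$ of $\rho xm^\top$. In particular, $Z_{ik}>z_\alpha$. If $\mu=0$, there are no other rows. Otherwise the other rows are independent standard Gaussians. The probability that any of them has its coordinates other than $k$ within $\sqrt x$ of $\rho xm_{-k}$ is at most
$$n\exp\{-(\rho x\mu-\sqrt x)^2/2\}\to0 .$$
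So $\mathbb E(f_k\mid E_i)\to1$, and therefore $\mathbb P(f_k\ge\tau\mid E_i)\to1$.

The events $E_i$ are independent, so inclusion–exclusion gives
$$\mathbb P(f_k\ge\tau)\ge n\,\mathbb P(E_1,\,f_k\ge\tau)-n^2\mathbb P(E_1)^2=(1-o(1))\,n\,\mathbb P(E_1).$$
Since $\log(1/\alpha)\sim(1-\vartheta)^2\rho^2x^2/2$, the right-hand side equals $\alpha^{(\kappa+\vartheta\mu^2)/(1-\vartheta)^2+o(1)}$. Let $\vartheta\to0$. ∎

### Proof of Theorem 3

All $o(1)$ terms are uniform in $k$. Without a pilot, read $h_k/\varsigma$ as zero. Write $r_k=r_{k,\delta}$, and let $f_k^\pm$ be the two signed selection frequencies.

**Step 1: the level.** Let $u$ maximise $\widetilde Y^\top u$ subject to $\|u\|_2\le1$ and $\|Z_{-k}^\top u\|_\infty\le\lambda$. It depends only on $(Z_{-k},\widetilde Y)$. By duality, $\widetilde Y^\top u$ is the minimum of the square-root Lasso objective without column $k$. For every $b\in\mathbb R^p$,
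$$\|\widetilde Y-Zb\|_2+\lambda\|b\|_1\ \ge\ \widetilde Y^\top u+\lambda|b_k|-b_kZ_k^\top u .\tag{7}$$
A minimiser with $b_k>0$ thus requires $Z_k^\top u\ge\lambda$. So the positive selector has level $\Phi(-\lambda)$, and the negative one is symmetric.

Conversely, suppose the fit without column $k$ has a nonzero residual. Then $u$ is that residual, normalised. If $Z_k^\top u>\lambda$, increasing $b_k$ from zero lowers the objective below $\widetilde Y^\top u$. By (7), every minimiser then has $b_k>0$.

**Step 2: irrelevant variables.** From (3), (4) and $\Lambda=o(\delta^2)$,
$$\rho^2\le r_k^2\le(1+o(1))\rho^2(1+h_k^2/\varsigma^2).\tag{8}$$
In the pilot case, Cauchy–Schwarz gives $|h_k|\le|\gamma_k|+\Delta$ and $|\gamma_k|=O(\bar\sigma)$. So $r_k\to0$ in both cases.

Put $\ell_k=G_k'(x)/G_k(x)$. It equals $r_k(1-r_k^2)^{-1/2}\phi(t)/\Phi(t)$, where $t=(r_kx-\lambda)/\sqrt{1-r_k^2}<0$. Since $1/2\le\phi(t)/\Phi(t)\le1+|t|$ for $t\le0$,
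$$\rho/2\le\ell_k=o(x).$$
Corollary 2(a) applies, and gives $\mathbb P(f_k^\pm\ge G_k(x))\le1/(p\log p)$ for $k\notin S$.

**Step 3: the regression seen by one fit.** Fix $k\in S$, with $\beta_k>0$ by symmetry. The rows of $(Z,\widetilde Y)$ are i.i.d. Gaussian. Since $\operatorname{Cov}(Z,Q)=0$, the regression vector is $\theta=\rho\gamma$. From $\gamma^\top R^{-1}\gamma\le\operatorname{Var}(Y_i)$ we get $\|\theta\|_2^2\le\rho^2\Lambda\operatorname{Var}(Y_i)=o(\bar\sigma^2)$. Consequently
$$\lambda\|\theta\|_1\le\lambda\sqrt s\,\|\theta\|_2=o(\bar\sigma\sqrt n).$$

Let $e=\widetilde Y-Z_{-k}\theta_{-k}$. It is independent of $Z_{-k}$, and its entries have variance $\sigma_e^2=(1+o(1))\bar\sigma^2$. Without a pilot this is immediate. With a pilot,
$$\widetilde Y-\rho Zh=(Y-\mathbb E[Y\mid X])+VR^{-1}(\gamma-h)-\varsigma W',$$
so the residual variance of $\widetilde Y$ given $Z$ lies between $\sigma_*^2$ and $\sigma_*^2+\Delta^2+\varsigma^2$. Omitting column $k$ adds $\theta_k^2=o(\bar\sigma^2)$.

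Let $\mathcal A$ be the event that
$$\|Z_{-k}^\top e\|_\infty\le\frac\lambda2\|e\|_2\qquad\text{and}\qquad\|e\|_2^2\ge\sigma_e^2\Big(n-2\sqrt{n(C+2)\log p}\Big).$$
Gaussian and $\chi^2$ tail bounds give $\mathbb P(\mathcal A^c)\le3p^{-C-2}$. On $\mathcal A$, the vector $e/\|e\|_2$ is dual feasible, so
$$e^\top u\ge\widetilde Y^\top u-\lambda\|\theta\|_1\ge\|e\|_2-2\lambda\|\theta\|_1\ge(1-o(1))\bar\sigma\sqrt n .\tag{9}$$

On $\mathcal A$, the fit without column $k$ also has a nonzero residual. Indeed, suppose a minimiser $b$ had $\widetilde Y=Z_{-k}b$. Then $e=Z_{-k}(b-\theta_{-k})$, so $\|e\|_2\le\frac\lambda2(\|b\|_1+\|\theta\|_1)$. Comparing its objective with that of $\theta_{-k}$ gives $\lambda\|b\|_1\le\|e\|_2+\lambda\|\theta\|_1$. Together these give $\|e\|_2\le2\lambda\|\theta\|_1$, which is false for large $p$.

**Step 4: the frequency of a relevant variable.** Take $\zeta$ from Lemma 1(a) and put $J=\zeta^\top u$. Integrating over $\eta$ and using Step 1,
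$$f_k^+\ge\mathbb E\big[G_k(J)1_{\mathcal A}\mid X,Y\big].$$
Given $(Z_{-k},\widetilde Y)$, the variable $J$ is Gaussian with variance at most one and mean $\theta_ke^\top u/(r_k\sigma_e^2)$. By (8) and (9), on $\mathcal A$ this mean is at least
$$(1-o(1))\frac{\sqrt n\,\gamma_k}{\bar\sigma\sqrt{1+h_k^2/\varsigma^2}}\ \ge\ \mu:=(1+\vartheta/2)\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$
For the last inequality in the pilot case, use $|h_k|\le\gamma_k+\Delta$. The function $t\mapsto t/\sqrt{1+(t+\Delta)^2/\varsigma^2}$ increases, and both $\Delta$ and the smallest value of $\gamma_k$ allowed by (5) are $o(\varsigma)$.

The function $G_k$ is increasing, and it is convex on $(-\infty,x+1]$ because $r_k(x+1)\le\lambda$. Its tangent at $x$ therefore gives
$$G_k(J)1_{\mathcal A}\ge G_k(x)+G_k'(x)(1-U),$$
where
$$U=(x+1-J)_+1_{\mathcal A}+(1+1/\ell_k)1_{\mathcal A^c}.$$
Apply Markov's inequality to $\mathbb E(U\mid X,Y)$. Since $1/\ell_k=O(p^C)$,
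$$\mathbb P\big(f_k^+<G_k(x)+G_k'(x)/2\big)\le2\,\mathbb EU\le2e^{-(\mu-x-1)^2/2}+O(p^{-2})=o(1/s).$$

**Step 5: Monte Carlo error.** By Steps 2 and 4 and a union bound, with probability tending to one, $\max(f_k^+,f_k^-)$ is below $G_k(x)$ for all $k\notin S$ and at least $G_k(x)+G_k'(x)/2$ for all $k\in S$.

Moreover $G_k'(x)\ge\rho\,\phi(\lambda/\sqrt{1-r_k^2})\ge p^{-C''}$, for a constant $C''$ depending only on $C$. If $B\ge p^{2C''+1}$, Hoeffding's inequality shows that all $2p$ empirical frequencies are within $G_k'(x)/4$ of $f_k^\pm$ with probability tending to one. Hence $\mathbb P(\hat S=S)\to1$. ∎

### Proof of Proposition 2

Let $\mathcal F$ consist of $Y$, $X_S$ and the row means of $X_{S^c}$. Let $\Pi$ project onto the vectors that are supported on $S^c$ and sum to zero. By exchangeability, $X\Pi$ has covariance $\omega^2\Pi$ and is uncorrelated with $X_{0,S}$, $X_S$ and these row means. It is therefore independent of $\mathcal F$.

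Given $\mathcal F$, we can write
$$X+W=X(I-\Pi)+W(I-\Pi)+\sqrt{\omega^2+\delta^2}\,\big(r\zeta+\sqrt{1-r^2}\,\eta\big),\qquad r^2=\frac{\omega^2}{\omega^2+\delta^2}.$$
Here $\zeta=X\Pi/\omega$ and $\eta=W\Pi/\delta$ are independent standard Gaussian arrays with rows in the range of $\Pi$. The first term is fixed by $\mathcal F$. The second is independent noise, which we absorb into the selector.

Given $\mathcal F$, the law of $X+W$ is invariant under permutations of $S^c$. So each $k\in S^c$ is selected with probability at most $q/(p-s)$. Borell's inequality now gives (6) for every event determined by $\zeta$, and for $\delta=0$ it is trivial. The rows of $\zeta$ are independent, so Steps 2–4 of the proof of Theorem 1 apply unchanged. ∎
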